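# Joint Source-Channel Coding with Plain Nearest Neighbor Decoding: Among I.I.D. Gaussian Codebooks, the Matched Variance Is Worst at Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Tan and Motani found the second-order asymptotics of a scheme that sends a memoryless source over an additive noise channel with random Gaussian codebooks. Their scheme divides the codebooks into power type classes and adds a class-dependent penalty to the nearest neighbor metric. We ask whether the receiver needs either modification. We give it one Gaussian source codebook, one channel codebook with i.i.d. $\mathcal N(0,\tau)$ entries, and the plain nearest neighbor rule. We then optimize over the codebook size (at most exponential in the blocklength $n$) and over all transmitters with power at most $P$ in every block, including those that do not send codewords. The source is i.i.d. with nonconstant magnitude, the noise is i.i.d. with zero mean, and both have finite fourth moments.

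We determine the optimal ensemble excess-distortion probability in the second-order regime. If $\tau=P$, no transmitter improves on separate source and channel coding. For every fixed $\tau\ne P$, a simple transmitter attains the full dispersion of the regularized scheme with a spherical channel codebook. The transition occurs when $|\tau-P|$ is of order $n^{-1/4}$, and we find the exact limit throughout this window. Finally, for isotropic random codebooks of at most exponential size with norms of order $\sqrt n$, no additive regularizer and no transmitter can improve on the joint limit.

## I. Introduction

A joint source-channel code conveys $k$ source symbols in $n$ channel uses, and it fails if the distortion exceeds a level $D$. Separate source and channel coding attains the best limiting ratio $k/n$ [1], but it generally loses a term of order $\sqrt n$ in $k$ [3], [4]. A separate system fails when the source block is hard to describe or when the noise is strong. A joint system lets good luck in one of these offset bad luck in the other.

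Lapidoth [5], [6] showed that random Gaussian codebooks with minimum distance rules attain the Gaussian capacity and rate-distortion function even for non-Gaussian noises and sources. The corresponding dispersions were found in [7], [8]. Zhou, Tan and Motani [9] combined the two problems. They assign a subcodebook of size $M_i$ to each power type $i$ of the source, and they decode by minimizing $\|y-x\|^2+2\log M_i$. They present this modification of the nearest neighbor (NN) rule as needed for the best rates at finite blocklength.

We ask what is lost if the receiver is left unmodified and the transmitter does the best it can. The answer depends on a parameter that [9] holds fixed, namely the variance of the channel codebook. When this variance equals the transmit power, the entire gain of joint coding is lost. When it takes any other fixed value, nothing is lost, because the norms of the codewords then provide both the classes and the correct penalty.

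### A. Main Contributions and Related Works

All results concern ensemble averages, codebooks of at most exponential size, and the assumptions in (1) below.

1. With plain NN decoding, a spherical codebook or an i.i.d. Gaussian codebook of variance $P$ is limited to the performance of separation, whatever the transmitter does. Every other fixed variance attains the joint dispersion that [9] obtains with a spherical codebook (Theorem 1).
2. We give the exact limit for variances within $O(n^{-1/4})$ of $P$. It improves strictly as the mismatch grows (Theorem 2).
3. We show that the joint limit cannot be beaten by any transmitter, additive regularizer or distribution of codeword norms of order $\sqrt n$ (Theorem 3).

The joint schemes of [2]–[4], [9] all give the decoder a weight for each index or class. So do the Poisson construction of Li and Anantharam [10] and its extension to unknown channels by Mahmood, Viswanathan and Du [11], whose decoders subtract the logarithm of an arrival time. From [4], [10] we borrow the idea of sending the best protected index among those that meet the distortion level. Shkel, Tan and Draper [15] interpolate between separate and joint coding in a different way, through the number of classes.

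Related effects are known in channel coding. Scaling the output before minimum distance decoding is central to lattice coding [12], where it can implement MAP decoding for a Gaussian prior [13]. Merhav and Böcherer [14] study decoders that search a larger codebook than the encoder uses.

The ensemble converses in [5], [7], [9] assume a prescribed encoder that sends a codeword. Ours allow the channel input to be any function of the source and the codebooks, so the competing codewords are no longer independent of the channel output. We deal with this by a counting argument of Vapnik–Chervonenkis type [16] and a uniform covering property.

### B. Organization of the Rest of the Paper

Section II describes the model, and Section III states and discusses the theorems. Section IV proves them, with supporting arguments in the Appendix.

## II. The Joint Source-Channel Coding Setup

### A. Notation

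Logarithms are natural, $a_+=\max\{a,0\}$, and $\|\cdot\|$ is the Euclidean norm. The standard normal distribution function is $\Phi$, and $\mathrm Q=1-\Phi$. We write $\Rightarrow$ for convergence in distribution and $o_{\rm p}(1)$ for a term that tends to zero in probability. Inequalities involving $n$ are asserted for all sufficiently large $n$.

### B. System Model

The source $S^k$ and the noise $Z^n$ are independent, and each has i.i.d. entries. We assume throughout that

$$\mathsf E S^2=\sigma^2,\quad \sigma^4<\zeta_{\rm s}:=\mathsf ES^4<\infty,\qquad \mathsf EZ=0,\quad \mathsf EZ^2=1,\quad \zeta_{\rm c}:=\mathsf EZ^4<\infty. \tag{1}$$

Fix $D\in(0,\sigma^2)$ and $P>0$.

**Definition 1.** An *isotropic receiver* of size $M$ consists of three random families, independent of each other and of $(S^k,Z^n)$:

1. i.i.d. source codewords $\hat S_1,\dots,\hat S_M\in\mathbb R^k$, whose common law is either uniform on the sphere of radius $\sqrt{k(\sigma^2-D)}$ or $\mathcal N(0,(\sigma^2-D)\mathbf I_k)$;
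2. i.i.d. directions $U_1,\dots,U_M$, uniform on the unit sphere of $\mathbb R^n$;
3. radii $T_m>0$ and offsets $B_m\in\mathbb R$, for $m\le M$, with an arbitrary joint law.

The channel codewords are $X_m=\sqrt n\,T_mU_m$. On observing $y$, the receiver outputs $\hat S_{\hat m(y)}$, where

$$\hat m(y)=\arg\min_m\ \|y-X_m\|^2+B_m \tag{2}$$

and ties go to the smallest index.

The receiver is *plain Gaussian with variance $\tau$* if all $B_m=0$ and the $X_m$ are i.i.d. $\mathcal N(0,\tau\mathbf I_n)$. It is *plain spherical* if all $B_m=0$ and all $T_m=\sqrt P$.

**Definition 2.** A *transmitter* is a measurable function of $S^k$ and of the three families above, with values $x\in\mathbb R^n$ satisfying $\|x\|^2\le nP$. It may depend on the laws of $S$ and $Z$. The channel output is $Y=x+Z^n$.

An index $m$ is *admissible* if $\|S^k-\hat S_m\|^2\le kD$. The ensemble excess-distortion probability is
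$$\mathrm P_{\rm e}=\Pr\{\hat m(Y)\text{ is not admissible}\}.$$

### C. Remarks on the System Model

The receivers of [9] are isotropic, with $B_m=2\log M_i$ on the $i$th subcodebook.

A plain Gaussian receiver with variance $\tau$ is equivalent to one with variance $P$ that first multiplies $Y$ by $\sqrt{P/\tau}$. A variance mismatch is therefore just a constant gain at the receiver input.

Unlike [9], we need no sixth moments, but we do assume $\mathsf EZ=0$. Our transmitter knows the noise law and could otherwise cancel part of the mean.

All our achievability results use the following rule.

**Projection transmitter.** Among the admissible indices, choose the first $m$ that minimizes $|T_m-\sqrt P|$, and send $\sqrt{nP}\,U_m$. Send $0$ if no index is admissible.

In words, the transmitter takes the admissible codeword nearest to the power sphere and sends its projection onto that sphere.

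### D. Definitions

Let $C=\frac12\log(1+P)$, $R=\frac12\log(\sigma^2/D)$ and $\rho=C/R$. Fix $L\in\mathbb R$ and set

$$k=\lfloor n\rho-L\sqrt n\rfloor,\qquad\text{so that}\qquad nC-kR=RL\sqrt n+O(1). \tag{3}$$

**Definition 3.** Let $\varepsilon^*_{\rm iid}(L;\tau_n)$ be the infimum of $\limsup_n\mathrm P_{\rm e}$ over all sequences of transmitters and of plain Gaussian receivers with variances $\tau_n$ and $\log M=O(n)$. Define $\varepsilon^*_{\rm sp}(L)$ in the same way for plain spherical receivers.

The results are the same for both source codebooks, and all lower bounds are proved for $\liminf_n \mathrm P_{\rm e}$.

## III. Main Results and Discussions

### A. Preliminaries

The source dispersion of [8] and the spherical channel dispersion of [7] are

$$V_{\rm s}=\frac{\zeta_{\rm s}-\sigma^4}{4\sigma^4},\qquad V_{\rm c}=\frac{P^2(\zeta_{\rm c}-1)+4P}{4(1+P)^2}. \tag{4}$$

Let $A\sim\mathcal N(0,\rho V_{\rm s})$ and $W\sim\mathcal N(0,V_{\rm c})$ be independent, and define

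$$\varepsilon_{\rm joint}(L)=\Pr\{A>RL+W\}=\mathrm Q\Big(\frac{RL}{\sqrt{\rho V_{\rm s}+V_{\rm c}}}\Big), \tag{5}$$

$$\varepsilon_{\rm sep}(L)=\min_{\mu\in\mathbb R}\Big\{1-\Phi\Big(\frac{\mu}{\sqrt{\rho V_{\rm s}}}\Big)\Phi\Big(\frac{RL-\mu}{\sqrt{V_{\rm c}}}\Big)\Big\}. \tag{6}$$

The first is the limit attained in [9, Theorem 1] with a spherical channel codebook. The second results from concatenating the codes of [8] and [7] through $\exp(kR+\mu\sqrt n)$ messages and optimizing $\mu$.

### B. Fixed Codebook Variance

**Theorem 1.** Assume (1). For every $L\in\mathbb R$ and every fixed $\tau\in(0,\infty)$,
$$\varepsilon^*_{\rm iid}(L;\tau)=\begin{cases}\varepsilon_{\rm sep}(L),&\tau=P,\\ \varepsilon_{\rm joint}(L),&\tau\ne P.\end{cases}$$
Moreover, $\varepsilon^*_{\rm sp}(L)=\varepsilon_{\rm sep}(L)>\varepsilon_{\rm joint}(L)$.

We comment on three aspects of this result.

First, the jump at $\tau=P$ can be large. If $L=0$ and $\rho V_{\rm s}=V_{\rm c}$, the limit is $3/4$ at $\tau=P$ and $1/2$ at every other $\tau$.

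Second, the i.i.d. channel codebook in [9] has the larger dispersion $V_{\rm c}+\frac12\big(\frac P{1+P}\big)^2$. The projection transmitter removes the extra term and meets the power constraint in every block. For a Gaussian source and Gaussian noise, (5) is the limit over all codes [4]. In that case the plain receiver with $\tau\neq P$ is second-order optimal among all codes.

Third, the mechanism is a tangency. About $e^{\ell(t)}$ codewords have radius close to $t$, for a concave function $\ell$. The NN rule treats the projection of such a codeword as though it faced $e^{\Lambda(t)}$ competitors, for a parabola $\Lambda$. The two curves touch at a radius $t_0$; see (18). If their common slope is nonzero, the shells near $t_0$ form classes of all the required sizes, and each is penalized by the logarithm of its own size. This is the regularizer of [9]. The slope vanishes exactly when $\tau=P$.

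### C. The Transition Window

For $\theta\in[0,\infty)$ and $\mu\in\mathbb R$, define

$$g_{\theta,\mu}(a)=\begin{cases}\mu-\dfrac{\theta^2}{P+2}+\dfrac12\Big(\theta-\sqrt{P(\mu-a)}\Big)_+^2,&a\le\mu,\\[1mm] +\infty,&a>\mu,\end{cases} \tag{7}$$

$$\varepsilon_\theta(L)=\inf_{\mu\in\mathbb R}\Pr\{g_{\theta,\mu}(A)>RL+W\}. \tag{8}$$

Set $\varepsilon_\infty=\varepsilon_{\rm joint}$.

**Theorem 2.** Assume (1). Let $\tau_n$ lie in a compact subset of $(0,\infty)$, and suppose that
$$\theta_n:=n^{1/4}\big|\sqrt{\tau_n}-\sqrt P\big|\to\theta\in[0,\infty].$$
Then $\varepsilon^*_{\rm iid}(L;\tau_n)=\varepsilon_\theta(L)$ for every $L$. The function $\theta\mapsto\varepsilon_\theta(L)$ is strictly decreasing, equals $\varepsilon_{\rm sep}(L)$ at $\theta=0$, and tends to $\varepsilon_{\rm joint}(L)$ as $\theta\to\infty$.

The gain is paid for in codebook size. For fixed $\tau\ne P$, our construction stores a codebook whose rate exceeds $C$. For $\theta=\infty$ in general, it uses $\log M=kR+O(\theta_n^2\sqrt n)$. The excess over $kR$ therefore needs only to grow faster than $\sqrt n$, however slowly.

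### D. Arbitrary Regularizers

**Theorem 3.** Assume (1). Consider isotropic receivers such that, for some constant $K$, $\log M\le Kn$ and $\Pr\{K^{-1}\le T_m\le K\text{ for all }m\}\to1$. Then every sequence of transmitters satisfies
$$\liminf_{n\to\infty}\mathrm P_{\rm e}\ge\varepsilon_{\rm joint}(L).$$

This class contains the receivers of [9]. By Theorem 1, the plain Gaussian receiver with $\tau\ne P$ is second-order optimal within it.

## IV. Proof of Second-Order Asymptotics (Theorems 1–3)

The i.i.d. part of Theorem 1 consists of the cases $\theta=0$ and $\theta=\infty$ of Theorem 2. We therefore prove Theorems 2 and 3 and treat the spherical receiver along the way. The properties of $\theta\mapsto\varepsilon_\theta$, which include $\varepsilon_{\rm sep}>\varepsilon_{\rm joint}$, are proved in Appendix D. We write $\tau$ for $\tau_n$.

### A. Preliminaries

#### 1) Caps and shells

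For a uniform direction $U$ and a unit vector $v$, let $\Omega_n(\gamma)=\Pr\{\langle U,v\rangle\ge\gamma\}$. Let $\Gamma(\gamma)=-\frac12\log(1-\gamma_+^2)$. The area of a cap lies between that of its flat base and that of the sphere with the same radius as the base. This gives the standard bounds

$$(2\pi n)^{-1/2}e^{-n\Gamma(\gamma)}\le\Omega_n(\gamma)\le e^{-(n-1)\Gamma(\gamma)},\qquad -1\le\gamma<1. \tag{9}$$

For a unit vector $u$ and $y\in\mathbb R^n$, put $p=\|y\|^2/n$, $h=\langle u,y\rangle/\sqrt n$ and $q=p-h^2$. The cosine between $u$ and $y$ is $\gamma=h/\sqrt p$. Near $(h,q)=(\sqrt P,1)$,

$$\Gamma(\gamma)=\tfrac12\log\Big(1+\frac{h^2}q\Big)=C+\frac{2\sqrt P(h-\sqrt P)-P(q-1)}{2(1+P)}+O\big((h-\sqrt P)^2+(q-1)^2\big). \tag{10}$$

Now let $X\sim\mathcal N(0,\tau\mathbf I_n)$ and $T=\|X\|/\sqrt n$, and define
$$I(t)=\tfrac12\big(t^2/\tau-1-\log(t^2/\tau)\big).$$
The density of $T$ is $c_nt^{-1}e^{-nI(t)}$ with $c_n\sim\sqrt{n/\pi}$. The chi-square Chernoff bounds and this density give

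$$\Pr\{I(T)\ge a\}\le2e^{-na},\qquad \Pr\{T\in\mathcal I\}\ge n^{-2}e^{-nI(t)}. \tag{11}$$

Here $a$ is any real number, $t$ ranges over a fixed compact subset of $(0,\infty)$, and $\mathcal I$ is any interval of length $n^{-2}$ containing $t$. For $\lambda>0$, Markov's inequality applied to $e^{-\lambda\|X-y\|^2/2}$ gives

$$-\log\Pr\{\|X-y\|^2\le\Delta\}\ge\frac n2\log(1+\lambda\tau)+\frac{\lambda\|y\|^2}{2(1+\lambda\tau)}-\frac{\lambda\Delta}2. \tag{12}$$

#### 2) Source and channel fluctuations

Given $S^k$, the indices are admissible independently with a common probability, which we write as $e^{-J}$. These events are independent of all directions, radii and offsets. Define

$$A_n=\frac{J-kR}{\sqrt n},\qquad W_n(u)=\frac{2\sqrt P\langle u,Z^n\rangle-P(\|Z^n\|^2-n)/\sqrt n}{2(1+P)}. \tag{13}$$

Call a unit vector $u$ *flat* if $\max_i|u_i|$ and $|\sum_iu_i|/\sqrt n$ are both at most $n^{-1/20}$. By (9), a uniform direction fails to be flat with probability at most $2(n+1)\exp(-n^{9/10}/4)$.

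**Lemma 4.** We have $A_n\Rightarrow A$. Also, $\Pr\{W_n(u)\le c\}\to\Pr\{W\le c\}$ uniformly in $c\in\mathbb R$ and in flat $u$.

The first assertion is known from [8]. Appendix A proves both.

#### 3) Radii of admissible codewords

For a plain Gaussian receiver, let $\ell(t)=\log M-nI(t)$. This function is strictly concave, with its maximum at $\sqrt\tau$.

**Lemma 5.** Condition on a source block with $J<\infty$.

(a) With probability at least $1-2/n$, every admissible $m$ has $\ell(T_m)\ge J-\log n$.

(b) Let $t$ lie in a fixed compact subset of $(0,\infty)$ and satisfy $\ell(t)\ge J+3\log n$. With probability at least $1-e^{-n}$, some admissible $m$ has $|T_m-t|\le n^{-2}$.

*Proof.* By (11), the expected number of admissible indices that violate (a) is at most $Me^{-J}\cdot2e^{J}/(nM)=2/n$. In (b), the $M$ indices qualify independently, each with probability at least $e^{-J}n^{-2}e^{-nI(t)}\ge n/M$. ∎

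#### 4) The point of tangency

Define $t_0>0$ and $\lambda$ by

$$t_0^2/\tau+\sqrt P\,t_0=1+P,\qquad\lambda=\sqrt P/t_0. \tag{14}$$

Direct substitution gives

$$1+\lambda\tau=\frac{(1+P)\tau}{t_0^2},\qquad\frac\lambda{1+\lambda\tau}=\lambda-\frac P{1+P},\qquad I'(t_0)=-\lambda(t_0-\sqrt P), \tag{15}$$

$$t_0-\sqrt P=\frac{t_0+\sqrt\tau}{t_0+\sqrt\tau+\tau\sqrt P}\,(\sqrt\tau-\sqrt P). \tag{16}$$

The fraction in (16) stays away from $0$ and $1$, and it tends to $2/(P+2)$ as $\tau\to P$. Define

$$\Lambda(t)=\ell(t_0)+\frac{n\lambda}2\Big[(t-\sqrt P)^2-(t_0-\sqrt P)^2\Big]. \tag{17}$$

By (15), $\Lambda'(t_0)=\ell'(t_0)=n\lambda(t_0-\sqrt P)$. Hence, for $t$ near $t_0$,

$$\Lambda(t)=\ell(t)+O\big(n(t-t_0)^2\big). \tag{18}$$

When $\theta<\infty$, we use the coordinate $w$ given by $t=\sqrt P\pm wn^{-1/4}$. The sign is chosen so that $\sqrt\tau$ has coordinate $\theta_n$. Since $I''(\sqrt\tau)=2/\tau$, for bounded $w$ we have

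$$\ell(t)=\log M-\sqrt n\,(w-\theta_n)^2/P+O(n^{1/4}). \tag{19}$$

In this regime $\lambda\to1$, and the coordinate of $t_0$ tends to $w_0:=2\theta/(P+2)$. Therefore

$$\ell(t_0)-\frac{\sqrt n}2w_0^2=\log M-\sqrt n\,\frac{\theta^2}{P+2}+o(\sqrt n). \tag{20}$$

### B. Achievability Proof

Use the projection transmitter. Let $m$ be the selected index, and put $T=T_m$, $G=\langle U_m,Z^n\rangle$ and $W_n=W_n(U_m)$. The selection ignores directions, so $U_m$ is uniform and independent of $(S^k,T,Z^n)$. If no index is admissible, we count a failure and let $U_m$ be an independent uniform direction. Thus $\mathsf EG^2=1$, and Lemma 4 gives $(A_n,W_n)\Rightarrow(A,W)$.

Consider a plain Gaussian receiver. Condition on the source, the source codebook, the noise, and the channel codewords of all admissible indices. The remaining channel codewords are still i.i.d. $\mathcal N(0,\tau\mathbf I_n)$. A failure requires one of them to be at least as close to $Y$ as $X_m$ is. We have
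$$\|Y\|^2=n(1+P)+2\sqrt{nP}\,G+(\|Z^n\|^2-n),$$
$$\|Y\|^2-\|Y-X_m\|^2=nP-n(T-\sqrt P)^2+2\sqrt n\,TG .$$
By (15), the right side of (12) with $y=Y$ and $\Delta=\|Y-X_m\|^2$ equals
$$nC+\frac n2\Big[\log\frac\tau{t_0^2}+(\lambda-1)P\Big]-\frac{n\lambda}2(T-\sqrt P)^2+\sqrt n\,W_n+\sqrt n\,\lambda(T-t_0)G.$$
By (14), the bracket equals $2I(t_0)+\lambda(t_0-\sqrt P)^2$. The union bound now shows that the conditional failure probability is at most

$$\exp\Big\{\Lambda(T)-nC-\sqrt n\,W_n-\sqrt n\,\lambda(T-t_0)G\Big\}. \tag{21}$$

**Case 1: $\theta=\infty$.** Take $M=\lceil\exp(kR+nI(t_0))\rceil$, so that $\ell(t_0)=kR+o(1)$. Let $r_n=n^{-1/4}\theta_n^{-1/2}$.

By (16), the interval $[t_0-r_n,t_0+r_n]$ lies strictly between $\sqrt P$ and $\sqrt\tau$. On this interval, $\ell$ increases with the distance from $\sqrt P$. Also, $|\ell'(t_0)|r_n$ is of order $\sqrt{n\theta_n}$, while $nr_n^2=o(\sqrt n)$. The values of $(\ell-kR)/\sqrt n$ at the two endpoints therefore tend to $-\infty$ and $+\infty$.

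Since $A_n\Rightarrow A$, with probability tending to one the interval contains points $t_-$ and $t_+$ with
$$\ell(t_-)=J-\log n,\qquad \ell(t_+)=J+3\log n.$$
Apply Lemma 5. With probability tending to one, all admissible radii lie on the far side of $t_-$ from $\sqrt P$, and one of them lies within $n^{-2}$ of $t_+$. The selected radius then lies between $t_-$ and $t_+$, up to $n^{-2}$.

It follows that $\ell(T)=J+O(\log n)$ and $|T-t_0|\le r_n+n^{-2}$. By (18), $\Lambda(T)=J+o(\sqrt n)$. The exponent in (21) is thus $\sqrt n\,(A_n-RL-W_n+o_{\rm p}(1))$, and
$$\limsup_n\mathrm P_{\rm e}\le\Pr\{A\ge RL+W\}=\varepsilon_{\rm joint}(L).$$

**Case 2: $\theta<\infty$.** Fix $\mu$ and take $M=\lceil\exp(kR+\mu\sqrt n+n^{1/3})\rceil$. Suppose that $A_n\le\mu$. By (19), the radius with coordinate
$$\bar w=\big(\theta_n-\sqrt{P(\mu-A_n)}\big)_+\in[0,\theta_n]$$
satisfies $\ell\ge J+n^{1/3}-O(n^{1/4})$. By Lemma 5(b), with probability tending to one the coordinate $w$ of $T$ satisfies $|w|\le\bar w+o(1)$.

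Then $T-t_0\to0$, and (17) and (20) give $\Lambda(T)\le kR+\sqrt n\,(g_{\theta,\mu}(A_n)+o(1))$. We count $A_n>\mu$ as a failure. Since $(A,W)$ has a density, (21) yields
$$\limsup_n\mathrm P_{\rm e}\le\Pr\{g_{\theta,\mu}(A)>RL+W\}.$$
Taking the infimum over $\mu$ gives $\varepsilon_\theta(L)$.

**Case 3: the spherical receiver.** Take $M$ as in Case 2. On $\{A_n\le\mu\}$, an admissible index exists with probability tending to one. Let $\gamma$ be the cosine between $U_m$ and $Y$. By (9) and (10), the conditional failure probability is at most
$$M\Omega_n(\gamma)\le\exp\{\sqrt n(\mu-RL-W_n+o_{\rm p}(1))\}.$$
Optimizing $\mu$ gives $\varepsilon_{\rm sep}(L)$.

### C. Ensemble Converse Proof for Arbitrary Regularizers

We prove Theorem 3. The plan is to show that the transmitter gains nothing by aiming at many admissible indices, and that it must align its signal with a single one.

Let $\omega$ denote the source together with the receiver, and let $x=x(\omega)$ be the channel input. We write $\Pr_Z$ for probability over the noise with $\omega$ fixed. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform over the transmitter and over the stated sets of $\omega$ and noise vectors.

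#### 1) Indices that are rarely decoded

Let
$$\mathcal Z=\big\{z:\ \max_i|z_i|\le n^{1/4},\ \big|\|z\|^2-n\big|\le\sqrt n\log n\big\}.$$
Since $\mathsf EZ^4<\infty$, we have $n\Pr\{Z^4>n\}\to0$. With Chebyshev's inequality, this gives $\Pr\{Z^n\in\mathcal Z\}\to1$. Put
$$\pi_m={\Pr}_Z\{Z^n\in\mathcal Z,\ \hat m(x+Z^n)=m\}.$$
Call $m$ *heavy* if $\pi_m>n^{-3}$ and *light* otherwise.

**Lemma 6.** The sum of $\pi_m$ over the light admissible indices tends to zero in expectation.

The proof is in Appendix B.

#### 2) Typical receivers

Suppose that all radii lie in $[K^{-1},K]$. Call $m$ *live* if $B_m\le\min_{m'}B_{m'}+n^2$. When $\|y\|^2\le n(P+2)$, all squared distances in (2) are $O(n)$, so $\hat m(y)$ is live.

Partition the live indices into *groups* according to the pair $(\lfloor n^2T_m\rfloor,\lfloor nB_m\rfloor)$. There are $O(n^5)$ groups. For a group $\mathcal G$, define $\gamma_{\mathcal G}\in[-1,1)$ by $\Omega_n(\gamma_{\mathcal G})=\min\{1,n^2/|\mathcal G|\}$. By (9),

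$$\log|\mathcal G|\le n\Gamma(\gamma_{\mathcal G})+3\log n. \tag{22}$$

Call $\omega$ *typical* if $|A_n|\le\log n$, all radii lie in $[K^{-1},K]$, and the following hold.

- **(T1)** For every group $\mathcal G$ and every unit vector $v$, some $m'\in\mathcal G$ has $\langle U_{m'},v\rangle\ge\gamma_{\mathcal G}-1/n$.
- **(T2)** Every group that contains an admissible index has $\log|\mathcal G|\ge J-6\log n$.
- **(T3)** Consider all admissible indices in groups with $\log|\mathcal G|\le J+n^{7/8}$. Their directions are flat, and their pairwise inner products are at most $1/2$.

**Lemma 7.** The probability that $\omega$ is typical tends to one.

The proof is in Appendix C.

Fix a typical $\omega$, so that $J=nC+O(\sqrt n\log n)$. Let $\gamma_0=\sqrt{P/(1+P)}$, for which $\Gamma(\gamma_0)=C$. Suppose that

- $\hat m(y)=m$ is admissible;
- $p=\|y\|^2/n$ lies in $[\frac12,P+2]$;
- the cosine $\gamma$ between $U_m$ and $y$ is at most $(1+\gamma_0)/2$.

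Let $\mathcal G$ be the group of $m$, and take $m'\in\mathcal G$ from (T1) with $v=y/\|y\|$. Since $m$ minimizes (2),
$$T_m^2-2T_m\sqrt p\,\gamma+B_m/n\le T_{m'}^2-2T_{m'}\sqrt p\,(\gamma_{\mathcal G}-1/n)+B_{m'}/n .$$
Hence $\gamma_{\mathcal G}\le\gamma+O(1/n)$. With (T2) and (22), this gives

$$J-6\log n\le\log|\mathcal G|\le n\Gamma(\gamma)+O(\log n). \tag{23}$$

#### 3) Alignment with one codeword

**Lemma 8.** There is a positive sequence $\delta_n\to0$ such that, for every typical $\omega$, at most one admissible index is heavy. If $m$ is such an index, then $U_m$ is flat and $\|x-\sqrt{nP}\,U_m\|\le\delta_n\sqrt n$.

*Proof.* The truncated variables $Z_i1\{|Z_i|\le n^{1/4}\}$ have means of absolute value at most $\zeta_{\rm c}n^{-3/4}$. Hoeffding's inequality therefore gives, for every unit vector $v$,
$$\Pr\{Z^n\in\mathcal Z,\ |\langle v,Z^n\rangle|>n^{1/3}\}\le2\exp(-n^{1/6}/8)=o(n^{-3}).$$

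Let $m$ be heavy and admissible. Then some $z\in\mathcal Z$ satisfies $\hat m(x+z)=m$, $|\langle U_m,z\rangle|\le n^{1/3}$ and $|\langle x,z\rangle|\le\|x\|n^{1/3}$. For $y=x+z$, we get $p=1+\|x\|^2/n+O(n^{-1/6})$ and
$$\gamma=\frac{\langle U_m,x\rangle}{\sqrt{n+\|x\|^2}}+O(n^{-1/6})\le\gamma_0+O(n^{-1/6}).$$

Thus (23) applies. Its upper bound gives $\log|\mathcal G|\le nC+O(n^{5/6})\le J+n^{7/8}$, so (T3) covers $m$. Comparing the two ends of (23) gives $\gamma\ge\gamma_0-o(1)$.

The fraction in the last display is the product of $\langle U_m,x\rangle/\|x\|\le1$ and $\|x\|/\sqrt{n+\|x\|^2}\le\gamma_0$. Both factors must therefore approach their upper bounds, which proves the alignment. Two heavy admissible indices would have directions with inner product $1-o(1)$, contrary to (T3). ∎

#### 4) Completion of the proof

Suppose that $\omega$ is typical and has a heavy admissible index $m$. Put $u=U_m$, and let $x_\perp$ be the component of $x$ orthogonal to $u$. Then $\|x_\perp\|\le\delta_n\sqrt n$. By Chebyshev's inequality, the set
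$$\mathcal F=\big\{z\in\mathcal Z:\ |\langle u,z\rangle|\le\log n,\ |\langle x_\perp,z\rangle|\le\sqrt{\delta_nn}\big\}$$
has probability $1-o(1)$. Lemmas 6–8 give

$$1-\mathrm P_{\rm e}\le\mathsf E\big[{\Pr}_Z\{Z^n\in\mathcal F,\ \hat m(x+Z^n)=m\}\big]+o(1), \tag{24}$$

where the integrand is taken to be zero for all other $\omega$.

For $z\in\mathcal F$ and $y=x+z$, the quantities in (10) satisfy $h=\sqrt P+o(1)$ and $q=1+o(1)$. More precisely,

$$h\le\sqrt P+\frac{\langle u,z\rangle}{\sqrt n},\qquad q=\frac{\|x_\perp\|^2+2\langle x_\perp,z\rangle+\|z\|^2-\langle u,z\rangle^2}n\ge\frac{\|z\|^2}n-o(n^{-1/2}). \tag{25}$$

The function in (10) increases with $h$ and decreases with $q$. Evaluating it at the bounds in (25) gives

$$n\Gamma(\gamma)\le nC+\sqrt n\,W_n(u)+o(\sqrt n). \tag{26}$$

By (23) and (26), the event in (24) implies $A_n\le RL+W_n(u)+o(1)$. Given $\omega$, the vector $u$ is fixed and flat. Lemma 4 therefore yields
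$$\limsup_n\,(1-\mathrm P_{\rm e})\le\Pr\{A\le RL+W\}.$$
This proves Theorem 3.

### D. Ensemble Converse Proof for Plain Receivers

Let $\log M\le K'n$. By (11), with probability at least $1-2e^{-n}$, all radii of a plain Gaussian receiver satisfy $I(T_m)<K'+1$. The hypotheses of Theorem 3 therefore hold, and this settles the case $\theta=\infty$.

It remains to treat $\theta<\infty$ and the spherical receiver. Write $\log M=kR+\mu_n\sqrt n$. Pass to a subsequence along which $\mathrm P_{\rm e}$ tends to its lower limit and $\mu_n\to\mu\in[-\infty,\infty]$.

If $\mu=-\infty$, then $Me^{-J}\to0$ in probability. With probability tending to one no index is admissible, so $\mathrm P_{\rm e}\to1$.

Assume now that $\mu>-\infty$, and put $\mu_n'=\mu_n+n^{-1/6}$. We claim that, outside a set of $\omega$ of vanishing probability, the event in (24) implies

$$g_{\theta,\mu_n'}(A_n)\le RL+W_n(u)+o(1), \tag{27}$$

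where $\theta=0$ for the spherical receiver.

The spherical receiver has a single group, of size $M$. For it, (27) follows directly from (23) and (26).

For the Gaussian receiver, let $\mathcal G_0$ be the group of indices with $\lfloor n^2T_m\rfloor=\lfloor n^2t_0\rfloor$. By (11), its size is binomial with mean at least $n^{-2}e^{\ell(t_0)}$, which tends to infinity. We may therefore assume that
$$\log|\mathcal G_0|\ge\ell(t_0)-3\log n$$
and that the conclusion of Lemma 5(a) holds. The claim now follows in three steps.

**Step 1: the radius of $m$.** We have $J-\log n\le\ell(T_m)\le\log M$, so $A_n\le\mu_n'$. Let $w$ be the coordinate of $T_m$. If $|w|\le\theta_n$, then (19) gives $(w-\theta_n)^2\le P(\mu'_n-A_n)$. Hence, in all cases,

$$|w|\ge\underline w:=\Big(\theta_n-\sqrt{P(\mu_n'-A_n)}\Big)_+ . \tag{28}$$

**Step 2: the component of $y$ along $u$.** On the event in (24), the bound (23) gives $h^2/q\ge P-O(n^{-1/2}\log n)$. Together with (25), this forces $h=\sqrt P+O(n^{-1/2}\log n)$. By (28),

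$$(t_0-h)^2=\frac{w_0^2+o(1)}{\sqrt n},\qquad (T_m-h)^2\ge\frac{\underline w^2-o(1)}{\sqrt n}. \tag{29}$$

**Step 3: competition from $\mathcal G_0$.** The index $m$ does at least as well in (2) as the member of $\mathcal G_0$ supplied by (T1). Thus
$$T_m^2-2T_mh\le t_0^2-2t_0\sqrt p\,\gamma_{\mathcal G_0}+O(1/n).$$
Rearranging and using (29), we get
$$\sqrt p\,\gamma_{\mathcal G_0}\le h+\frac{(t_0-h)^2-(T_m-h)^2}{2t_0}+O(1/n)\le h+\frac{w_0^2-\underline w^2+o(1)}{2\sqrt{nP}} .$$

At fixed $p$, the derivative of $\Gamma(h/\sqrt p)$ with respect to $h$ is $h/q=\sqrt P+o(1)$. Since $\underline w$ is bounded, (22) and Taylor's theorem give
$$\ell(t_0)-6\log n\le n\Gamma(\gamma_{\mathcal G_0})\le n\Gamma(\gamma)+\frac{\sqrt n}2\big(w_0^2-\underline w^2\big)+o(\sqrt n).$$
Substituting (20) and (26), we obtain
$$\mu_n-\frac{\theta^2}{P+2}+\frac{\underline w^2}2\le RL+W_n(u)+o(1).$$
Together with $A_n\le\mu_n'$, this is (27).

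Finally, we insert (27) into (24) and use Lemma 4. If $\mu=\infty$, the left side of (27) is at least $\mu_n'-\theta^2/(P+2)\to\infty$, so $\mathrm P_{\rm e}\to1$. If $\mu$ is finite, note that $(a,\mu')\mapsto\Pr\{g_{\theta,\mu'}(a)\le RL+W\}$ is bounded and is continuous off the line $a=\mu'$. Hence
$$\liminf_n\mathrm P_{\rm e}\ge\Pr\{g_{\theta,\mu}(A)>RL+W\}\ge\varepsilon_\theta(L).$$
This completes the converse parts of Theorems 1 and 2.

## Appendix

### A. Proof of Lemma 4

Let $\xi=\|S^k\|^2/k$, and suppose that $\xi$ is near $\sigma^2$. For the spherical source codebook, $e^{-J}=\Omega_k(\gamma(\xi))$, where
$$\gamma(\xi)=\frac{\xi+\sigma^2-2D}{2\sqrt{\xi(\sigma^2-D)}}.$$
At $\xi=\sigma^2$, the smooth function $\Gamma(\gamma(\xi))$ has value $R$ and derivative $1/(2\sigma^2)$. By (9),

$$J=kR+\frac{k(\xi-\sigma^2)}{2\sigma^2}+O\big(k(\xi-\sigma^2)^2+\log k\big). \tag{30}$$

For the i.i.d. source codebook, apply (12) in dimension $k$ with variance $\sigma^2-D$, $\lambda=1/D$ and $\Delta=kD$. This gives $J\ge kR+k(\xi-\sigma^2)/(2\sigma^2)$. For the reverse bound, restrict the normalized radius of the codeword to within $k^{-2}$ of $\sqrt{\sigma^2-D}$. By (11), this costs a factor of at most $k^2$, and it changes the required cosine by $O(k^{-2})$. Thus (30) holds for both codebooks, and the central limit theorem for $\xi$ gives $A_n\Rightarrow A$.

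Next take any sequence of flat vectors $u$. We can write $W_n(u)=\sum_i[a_iZ_i+b_i(Z_i^2-1)]$, where $\sum_i(a_i^2+b_i^2)=O(1)$ and $\max_i(|a_i|+|b_i|)\to0$. The pairs $(Z_i,Z_i^2-1)$ are i.i.d., centered and square integrable, so Lindeberg's condition holds. The variance is
$$V_{\rm c}-\frac{P^{3/2}\,\mathsf EZ^3}{(1+P)^2}\cdot\frac{\sum_iu_i}{\sqrt n}\to V_{\rm c}>0 .$$
Hence $W_n(u)\Rightarrow W$. The sequence of flat vectors was arbitrary and $W$ has a continuous distribution function, so the convergence is uniform as stated. ∎

### B. Proof of Lemma 6

The sum is at most one. It therefore suffices to bound it uniformly over source blocks with $|A_n|\le\log n$. For these, $e^{-J}\le e^{-nC/2}$.

Draw $N=n^3$ independent copies $Z^{(1)},\dots,Z^{(N)}$ of the noise, independent of $\omega$. Condition on these copies and on all channel codewords and offsets. For $x'\in\mathbb R^n$, consider the list
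$$\big(\hat m(x'+Z^{(1)}),\dots,\hat m(x'+Z^{(N)})\big).$$
It is determined by the signs of $H\le NM^2$ differences of metrics in (2). Each difference is an affine function of $x'$.

Let $F(H,n)$ be the largest number of sign vectors in $\{-,0,+\}^H$ that $H$ affine functions on $\mathbb R^n$ can produce. Adding one function at a time gives $F(H,n)\le F(H-1,n)+2F(H-1,n-1)$, so $F(H,n)\le(2H+1)^n$. As $x'$ ranges over $\mathbb R^n$, there are thus at most $e^{O(n^2)}$ lists.

Admissibility is independent of the noise copies, codewords and offsets. A given list therefore contains $n^2$ distinct admissible indices with probability at most $(Ne^{-J})^{n^2}\le e^{-Cn^3/4}$. By the union bound, with probability $1-o(1)$ no list does. In particular, the number $\nu$ of distinct admissible indices in the list of $x'=x(\omega)$ satisfies $\mathsf E\nu\le n^2+o(N)$.

On the other hand, $1-(1-\pi)^N\ge N\pi/2$ for $\pi\le1/N$. Hence
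$$\mathsf E[\nu\mid\omega]\ge\sum_{m\text{ admissible}}\big(1-(1-\pi_m)^N\big)\ge\frac N2\sum_{m\text{ light, admissible}}\pi_m .$$
Taking expectations and dividing by $N/2$ proves the lemma. ∎

### C. Proof of Lemma 7

The conditions on $A_n$ and on the radii hold with probability tending to one. Condition on a source block, radii and offsets that satisfy them. This fixes the groups.

For (T1), there is nothing to prove if $|\mathcal G|\le n^2$. Otherwise take a $1/n$-net of the unit sphere with at most $(3n)^n$ points. For a net point $v$, the probability that no member of $\mathcal G$ has $\langle U_{m'},v\rangle\ge\gamma_{\mathcal G}$ is at most $e^{-n^2}$. A union bound over net points and groups proves (T1).

For (T2), the expected number of admissible indices in groups of size below $e^Jn^{-6}$ is $O(n^5)\cdot n^{-6}\to0$.

For (T3), the expected number of indices concerned is $\exp(O(n^{7/8}))$. By independence, the same bound holds for the expected number of pairs. Directions are independent of admissibility. Each direction fails to be flat with probability at most $2(n+1)\exp(-n^{9/10}/4)$. By (9), each pair has inner product above $1/2$ with probability at most $(3/4)^{(n-1)/2}$. Since $7/8<9/10$, the union bound tends to zero. ∎

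### D. Properties of $\varepsilon_\theta$

At $\theta=0$, we have $g_{0,\mu}(a)=\mu$ for $a\le\mu$. Thus (8) reduces to (6).

For general $\theta$, put $b=\sqrt P\,\theta/(P+2)$ and reparametrize by $\mu=a_0+b^2$. For $a\le\mu$, put $v=\sqrt{b^2+a_0-a}$. Expanding (7) gives, for $a\ne a_0$,
$$g_{\theta,\mu}(a)=\begin{cases}a+\dfrac{P+2}2\Big(\dfrac{a-a_0}{b+v}\Big)^2,&Pv\le(P+2)b,\\[2mm] a_0-2b^2/P,&Pv>(P+2)b.\end{cases}$$

Fix $a_0$ and $a\ne a_0$. As a function of $b\ge0$, the value $g_{\theta,\mu}(a)$ is infinite while $b^2<a-a_0$. On the remaining range it is continuous and strictly decreasing, and it tends to $a$ as $b\to\infty$. Hence $\varepsilon_\theta\ge\varepsilon_{\rm joint}$, and dominated convergence gives $\varepsilon_\theta\to\varepsilon_{\rm joint}$.

For fixed $\theta$, the probability in (8) is continuous in $a_0$, is less than one, and tends to one as $a_0\to\pm\infty$. It therefore has a minimizer. Keeping this $a_0$ and increasing $\theta$ strictly lowers the probability, because $(A,W)$ has a positive density. Thus $\varepsilon_\theta$ is strictly decreasing in $\theta$. ∎
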